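# Subspace Clustering with a Twist, Revisited: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering can be carried out from per-point linear measurements by minimizing a Gaussian marginal likelihood cost. The main theorem of Wipf, Dong and Xin (2016) asserts that, for one-dimensional subspaces and vanishing noise, every local or global minimizer of this cost gives the true clustering. Does this admit a simple proof? As printed it admits none, because both its global and its local assertion are false, as we show by explicit examples. We therefore prove a corrected theorem, using one elementary identity that holds at positive noise levels. The global assertion holds exactly when the data are identifiable. It extends to any local minimizer that survives the addition of one spare component, or that uses every point without mixing clusters. Identifiability holds for almost all measurement matrices once a simple count is met.

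## 1 Introduction

Data lying near several low-dimensional subspaces are often seen only through linear measurements that vary from point to point, missing entries being the most familiar case. Wipf, Dong and Xin (2016), henceforth WDX, proposed a Bayesian cost function for this setting. Their main theoretical result concerns subspaces that are lines, and it is the subject of this paper.

### 1.1 Problem Description

Let $\mathcal S_k=\operatorname{span}[u_k]$, $k=1,\dots,m$, be distinct lines in $\mathbb R^d$. All lines pass through the origin. The columns of $X=[x_1,\dots,x_n]$ have the form $x_j=c_ju_{k(j)}$, and each cluster $\Omega_k=\{j:k(j)=k\}$ is nonempty. We know matrices $A_j\in\mathbb R^{p_j\times d}$ and observe

$$y_j=A_jx_j,\qquad j=1,\dots,n. \tag{1}$$

The task is to recover the lines and the labels $k(j)$.

### 1.2 Existing Arguments

The proceedings text of WDX states the theorem without proof, and we have not seen a proof elsewhere. The closest argument is that of Xin & Wipf (2014) for a single subspace. It perturbs a candidate minimizer in two ways, by rescaling it and by adding the true rank-one covariance. The resulting optimality conditions are then compared with a count of ranks in the noiseless limit. We borrow both perturbations, but replace the rank count and the singular limit by an exact identity.

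Three other ideas come from earlier work. Testing a local minimizer by appending a zero component is the device of Haeffele & Vidal (2015), who use it with convex losses. Excluding false subspaces by counting the observations they can fit follows the approach of Pimentel-Alarcón & Nowak (2016) to missing data. The distinction between a local minimum and a trap that no non-increasing path can leave is studied by Venturi et al. (2018).

### 1.3 Overview of Contributions

Section 2 recalls the cost and the original claim. Sections 3 and 4 contain the entire proof of the corrected theorem, and Section 5 examines its hypotheses.

- We disprove the original claim. Its global part fails on four points in $\mathbb R^3$. Its local part fails even for fully observed data, and even if "local minimum" is taken to mean a trap.
- We give a necessary and sufficient condition for the global part, and two conditions under which a local minimizer is global. The proof uses only first derivatives and linear algebra.
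- We show that our condition for the global part holds for almost all $\{A_j\}$ when every $p_j>1$ and $\sum_{j\in\Omega_k}(p_j-1)\ge d$ for every $k$.

## 2 Model Description

The parameters $\theta=(\{\Gamma_i\},W)$ consist of $m$ positive semi-definite (PSD) $d\times d$ matrices and a non-negative $m\times n$ weight matrix. For a noise level $\lambda>0$, the cost of WDX is

$$\mathcal L(\theta)=\sum_j f_j(B_j),\qquad B_j=\sum_i w_{ij}A_j\Gamma_iA_j^\top, \tag{2}$$

where

$$f_j(B)=y_j^\top(\lambda I+B)^{-1}y_j+\log|\lambda I+B|.$$

Following WDX, we call $\theta$ *subspace optimal* if

1. the ranges of the $\Gamma_i$ are the true lines in some order, and
2. each column $j$ of $W$ has exactly one nonzero entry, in the row belonging to $\mathcal S_{k(j)}$.

**Original claim** (WDX, Theorem 1). *If $p_j>1$ for all $j$ and $\bigcap_{j\in\Omega_k}\operatorname{null}[A_j]=\{0\}$ for all $k$, then in the limit $\lambda\to0$ every local or global minimizer of (2) is subspace optimal.*

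The source writes $\emptyset$ for the trivial intersection.

We assume throughout that every $y_j\ne0$. This is necessary, since a zero observation is fitted optimally by a zero column of $W$. We then take

$$0<\lambda<\lambda_0:=\min_j\|y_j\|^2,\qquad B_j^*=\Big(1-\frac{\lambda}{\|y_j\|^2}\Big)y_jy_j^\top .$$

With $\Sigma_j=\lambda I+B_j$ and the trace inner product, the gradient of $f_j$ at $B_j$ is

$$G_j=\Sigma_j^{-1}-\Sigma_j^{-1}y_jy_j^\top\Sigma_j^{-1}.$$

## 3 Derivation of a Descent Identity

The analysis rests on a property of a single data point, so we drop the index $j$.

**Lemma 1.** *If $B$ is PSD and $B\ne B^*$, then $\langle G,B^*-B\rangle<0$. Consequently $B^*$ is the unique PSD minimizer of $f$.*

*Proof.* Let $q=y^\top\Sigma^{-1}y$, and let $P$ be the orthogonal projector onto $y^\perp$. Then $B^*-B=yy^\top+\lambda P-\Sigma$, and

$$\langle G,yy^\top\rangle=q-q^2,\qquad \langle G,P\rangle=\operatorname{tr}[P\Sigma^{-1}]-\|P\Sigma^{-1}y\|^2,\qquad \langle G,\Sigma\rangle=p-q.$$

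Since $\operatorname{tr}P=p-1$, these combine to give

$$\langle G,B^*-B\rangle=-(q-1)^2-\operatorname{tr}\big[P(I-\lambda\Sigma^{-1})\big]-\lambda\|P\Sigma^{-1}y\|^2. \tag{3}$$

The matrix $I-\lambda\Sigma^{-1}=\Sigma^{-1}B$ is PSD, so all three terms are non-positive. If the second vanishes, then $BP=0$, so $B=\beta yy^\top$. If the first vanishes too, then $\|y\|^2/(\lambda+\beta\|y\|^2)=1$, which says $B=B^*$. This proves the inequality. Applying it at each point of the segment from $B$ to $B^*$ shows that $f$ strictly decreases along that segment. ∎

## 4 Cost Function Analysis

If the matrices $B_j$ could move independently, Lemma 1 would exclude all suboptimal minima. They are tied together by the $\Gamma_i$, however, and even their optimal values need not determine the lines. The corrected theorem accounts for both facts.

Call the data *identifiable* if the following hold.

- **(I1)** $X$ is the only solution of (1) whose columns lie on at most $m$ lines.
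- **(I2)** $A_ju_k\ne0$ for all $j$ and $k$.

No method can guarantee recovery without (I1), while (I2) excludes weights that have no effect on the cost.

**Theorem 1.** *Let $0<\lambda<\lambda_0$.*

1. *A point $\theta$ is a global minimizer of (2) iff $B_j=B_j^*$ for all $j$. At least one global minimizer is subspace optimal.*
2. *All global minimizers are subspace optimal iff the data are identifiable.*
3. *A local minimizer is global if either of the following holds:*
   - *(a) it remains a local minimizer of the enlarged model whenever one further matrix $\Gamma_{m+1}$ is appended with zero weights;*
   - *(b) no column of $W$ is zero, and each row of $W$ is supported within a single cluster.*

*Proof.* **Part 1.** Take $\Gamma_k=u_ku_k^\top$ and $w_{k(j)j}=c_j^2(1-\lambda/\|y_j\|^2)$, with all other weights zero. This point $\theta^\circ$ is subspace optimal and has $B_j=B_j^*$ for all $j$ at once. Lemma 1 now gives both statements.

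**Part 2.** Let the data be identifiable, and suppose each $B_j$ is a positive multiple of $y_jy_j^\top$. Write $R_i$ for the range of $\Gamma_i$. Ranges add when PSD matrices are added, so

$$\sum_{i:\,w_{ij}>0}A_jR_i=\operatorname{span}[y_j]. \tag{4}$$

For each $j$, choose any $\ell(j)$ with $w_{\ell(j)j}>0$ and $A_jR_{\ell(j)}\ne\{0\}$. For each $i$, choose $g_i\in R_i$ such that $A_jg_i\ne0$ whenever $A_jR_i\ne\{0\}$. This excludes only finitely many proper subspaces, so the admissible $g_i$ are dense in $R_i$.

By (4), $A_j$ maps some multiple of $g_{\ell(j)}$ to $y_j$. These multiples lie on at most $m$ lines, so by (I1) they are the $x_j$. Density then gives $R_{\ell(j)}=\mathcal S_{k(j)}$. Every true line therefore occurs among $R_1,\dots,R_m$, and so occurs exactly once. By (I2), every $i$ with $w_{ij}>0$ was an admissible choice of $\ell(j)$. Hence there is just one such $i$, and it is the correct one.

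Conversely, suppose (I1) fails because of a second solution $X'$. The construction of $\theta^\circ$, applied to $X'$, gives a global minimizer. Some $x_j'$ differs from $x_j$, and it lies outside $\mathcal S_{k(j)}$ because $A_j$ is injective on that line. Thus point $j$ is assigned to a wrong line. If instead $A_ju_k=0$, then $k\ne k(j)$, and raising $w_{kj}$ in $\theta^\circ$ gives a global minimizer with two nonzero entries in column $j$.

**Part 3.** At a local minimizer, rescaling column $j$ of $W$ shows that $\langle G_j,B_j\rangle=0$. Lemma 1 then yields

$$\langle G_j,y_jy_j^\top\rangle\le0,\quad\text{with equality only if }B_j=B_j^*. \tag{5}$$

It suffices to prove equality for every $j$.

Under (a), append $\Gamma_{m+1}=x_jx_j^\top$. The derivative of the cost in $w_{m+1,j}$ is $\langle G_j,y_jy_j^\top\rangle$, and it must be non-negative.

Under (b), let row $i$ be supported in $\Omega_k$, and replace $\Gamma_i$ by $\Gamma_i+tu_ku_k^\top$ with $t\ge0$. The derivative at $t=0$ is

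$$\sum_jw_{ij}c_j^{-2}\langle G_j,y_jy_j^\top\rangle,$$

and it must be non-negative. So equality holds in (5) whenever $w_{ij}>0$, and every $j$ has such an $i$. ∎

The conditions in Part 3 discard no correct answers. Every global minimizer satisfies (a), since it already minimizes each $f_j$. For identifiable data it also satisfies (b), by Part 2. The noiseless limit now requires no separate analysis.

**Corollary 1.** *For identifiable data and $0<\lambda<\lambda_0$, every global minimizer, and every local minimizer satisfying (a) or (b), is subspace optimal. So is every limit of such points as $\lambda\to0$.*

*Proof.* The first statement is immediate from Theorem 1. A limit has $B_j=y_jy_j^\top$ for all $j$, a case covered by the proof of Part 2. ∎

When $m=1$, condition (b) only asks that all weights be positive. Even this cannot be dropped. For a single point with $A=I$ and $y=(1,0)^\top$, take $\Gamma=\operatorname{diag}[0,1]$ and $w=0$. The cost is constant on $\{w=0\}$ and has $\partial\mathcal L/\partial w=1/\lambda>0$ at this point, which is therefore a local minimizer.

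## 5 Counterexamples and Guarantees

We now show that the original claim needs both corrections, and then that identifiability is typical. Say that a line *explains* point $j$ if $A_j$ maps it onto $\operatorname{span}[y_j]$.

### 5.1 Fully Observable Model

When $A_j=I$ and $d>1$, the data are identifiable and satisfy the original hypotheses. All global minimizers are then correct, but local minimizers need not be.

**Proposition 1.** *Suppose $A_j=I$ for all $j$, $m\ge2$, and the true lines do not span $\mathbb R^d$. Then for every $\lambda\in(0,\lambda_0)$, some local minimizer is not subspace optimal.*

*Proof.* Let $e$ be a unit vector orthogonal to the true lines. For $i\ge2$, set $\Gamma_i=ee^\top$ and $w_{ij}=0$. Choose $\Gamma_1$ and the first row of $W$ to minimize the remaining one-component cost globally. A minimizer exists because we may normalize $\operatorname{tr}\Gamma_1=1$, after which the cost tends to infinity with the weights.

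Replacing $\Gamma_1$ by $(I+tee^\top)\Gamma_1(I+tee^\top)$ and differentiating at $t=0$ gives $\sum_je^\top G_jB_je=0$. Since $G_jB_j=I-\Sigma_j^{-1}y_jy_j^\top-\lambda G_j$ and $y_j^\top e=0$, this reads

$$\sum_j\big(1-\lambda e^\top G_je\big)=0.$$

Every term is non-negative because $G_j\preceq I/\lambda$. Hence $\partial\mathcal L/\partial w_{ij}=e^\top G_je=1/\lambda$ for all $i\ge2$ and all $j$.

These derivatives stay positive nearby. At any nearby point, zeroing rows $2,\dots,m$ of $W$ therefore cannot raise the cost, and the result costs at least the one-component minimum. So our point is a local minimizer, although $\Gamma_2$ spans no true line. ∎

The incorrect matrix $\Gamma_2$ does not depend on $\lambda$, so letting $\lambda\to0$ does not remove it.

### 5.2 Missing Entries

Let $d=3$ and $m=2$, and define the column vectors

$$u_1=(1,1,1),\quad u_2=(1,2,3),\qquad v_1=(1,1,3),\quad v_2=(1,2,1).$$

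Let $A_1=A_2$ retain coordinates 1 and 2, and let $A_3=A_4$ retain coordinates 1 and 3.

**Proposition 2.** *The original claim fails for global minimizers.*

*Proof.* The matrices $X=[u_1,u_2,u_1,u_2]$ and $X'=[v_1,v_2,v_2,v_1]$ both produce

$$y_1=(1,1),\quad y_2=(1,2),\quad y_3=(1,1),\quad y_4=(1,3).$$

In both cases $p_j=2$ and each cluster is observed once through each mask, so the original hypotheses hold. The two instances have the same cost function for every $\lambda$, but share no true line. Hence no minimizer is subspace optimal for both. ∎

This argument applies to any definition of "minimizer in the limit" that depends only on the cost and admits at least one minimizer. The ambiguity also survives small changes of the $A_j$ with $X$ fixed. Indeed, the planes $V_j=\{v:A_jv\in\operatorname{span}[y_j]\}$ vary continuously, so $V_1\cap V_4$ and $V_2\cap V_3$ remain false lines explaining all four points.

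Further observations restore identifiability, but the false lines then become a trap. Append any positive number of nonzero points $x_5,\dots,x_n$ from $\mathcal S_1\cup\mathcal S_2$ to $X$, each observed in coordinates 2 and 3.

**Proposition 3.** *The enlarged data are identifiable and satisfy the original hypotheses. Yet for all small $\lambda$ there is a local minimizer from which no continuous path of non-increasing cost reaches a subspace optimal solution. Along a sequence $\lambda\to0$, these minimizers converge to a point that is not subspace optimal.*

*Proof.* **Identifiability.** The original hypotheses are preserved by the added points. No line explains both points 1 and 2, or both 3 and 4. Two lines explaining all four must therefore pair them as in $X$ or as in $X'$, and the pairing determines the lines. Under the new mask, $u_1,u_2,v_1,v_2$ have the pairwise independent images $(1,1),(2,3),(1,3),(2,1)$. So neither false line explains point 5. Finally, $u_1$ and $u_2$ have independent images under every mask, which gives (I1) and (I2).

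**A lower bound.** Let $z_j$ be $y_j$ rotated by a right angle, so that $y_j^\top\Sigma_j^{-1}y_j=z_j^\top\Sigma_jz_j/|\Sigma_j|$. The inequalities $t\ge2+2\log(t/2)$ and $2|\Sigma_j|^{1/2}\le\operatorname{tr}\Sigma_j$ give

$$f_j\ \ge\ 2+2\log\frac{z_j^\top\Sigma_jz_j}{\operatorname{tr}\Sigma_j}\ \ge\ 2+2\log\min\Big\{\tfrac12\|y_j\|^2,\ r_j(\Gamma_1),\ r_j(\Gamma_2)\Big\}, \tag{6}$$

where $r_j(\Gamma)=z_j^\top A_j\Gamma A_j^\top z_j/\operatorname{tr}[A_j\Gamma A_j^\top]$. The second step holds because a ratio of sums is at least the smallest ratio of corresponding terms.

**The trap.** Put $\bar\Gamma_i=v_iv_i^\top/\|v_i\|^2$, $J_1=\{1,4\}$ and $J_2=\{2,3\}$. Then $r_j(\bar\Gamma_i)=0$ exactly when $j\in J_i$. Let $D_i$ be the compact set of trace-one PSD matrices within distance $\varepsilon$ of $\bar\Gamma_i$. Fix $\varepsilon$ so small that, on $D_i$, all denominators are positive, $r_j>0$ for $j\notin J_i$, and no matrix spans a true line.

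At distance exactly $\varepsilon$ we also have $\max_{j\in J_i}r_j>0$. Otherwise $\Gamma$ would annihilate the two vectors $A_j^\top z_j$, $j\in J_i$. These span $v_i^\perp$, which would force $\Gamma=\bar\Gamma_i$.

Let $\mathcal N$ be the closed set of parameters in which each $\Gamma_i$ is a non-negative multiple of a member of $D_i$. Absorbing the multiples into $W$, we may evaluate the cost with $\Gamma_i\in D_i$. On the boundary $\partial\mathcal N$, taken within the parameter space, one of these representatives can be chosen at distance exactly $\varepsilon$. This includes the case of a zero matrix.

By (6) and compactness, the $f_j$ with $j\ge5$ are bounded below on $\mathcal N$, uniformly in $\lambda$ and $W$. At each point of $\partial\mathcal N$, such a uniform bound also holds for some $j\le4$. Lemma 1 always gives $f_j\ge1+\log\|y_j\|^2+\log\lambda$. So for a constant $C$ independent of $\lambda$,

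$$\mathcal L\ge4\log\lambda-C\ \text{ on }\mathcal N,\qquad \mathcal L\ge3\log\lambda-C\ \text{ on }\partial\mathcal N. \tag{7}$$

At $(\bar\Gamma_1,\bar\Gamma_2)$, fit the first four points optimally and give every other point the weights $(1,1)$. Those other $B_j$ are nonsingular, so the cost is $4\log\lambda+O(1)$.

The minimum over $\mathcal N$ is attained with $\Gamma_i\in D_i$, since the $D_i$ are compact and the cost tends to infinity with $W$. For small $\lambda$, (7) places this minimum strictly below every boundary value. It is therefore attained at a local minimizer from which no non-increasing path leaves $\mathcal N$. By construction, $\mathcal N$ contains no subspace optimal solution.

**The limit.** At these minimizers, the bounds above force $f_j=\log\lambda+O(1)$ for $j\le4$ and $f_j=O(1)$ for $j\ge5$. In the first case we use $f_j\ge\log|\Sigma_j|\ge\log\lambda+\log(\operatorname{tr}\Sigma_j/2)$. In the second, $t\ge1+\log t$ and the ratio bound in (6) give $f_j\ge1+\log(z_j^\top\Sigma_jz_j)\ge\log\operatorname{tr}\Sigma_j-O(1)$. Thus every $\operatorname{tr}\Sigma_j$ stays bounded, and so does $W$. A subsequence therefore converges to a point of $\mathcal N$. ∎

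### 5.3 General Affine Model

For generic matrices, the original nullspace hypothesis amounts to $\sum_{j\in\Omega_k}p_j\ge d$. This count overlooks the one measurement that each point spends on its unknown coefficient $c_j$. Subtracting it is enough.

**Proposition 4.** *Fix $X$ with nonzero columns. If $p_j>1$ for all $j$ and $\sum_{j\in\Omega_k}(p_j-1)\ge d$ for all $k$, then the data are identifiable for Lebesgue-almost every $\{A_j\}$.*

*Proof.* Almost every $A_j$ is injective on each $\mathcal S_k+\mathcal S_{k'}$. This gives $y_j\ne0$ and (I2), and shows that a true line explains only its own cluster.

Give point $j$ the mass $p_j-1$, and fix a set $J$ of mass at least $d$. If a false line with unit direction $v$ explains all of $J$, then

$$A_j(v-t_jx_j)=0,\qquad j\in J,$$

for some scalars $t_j$. The parameters $(v,\{t_j\})$ range over a manifold of dimension $d-1+|J|$. Since $v-t_jx_j\ne0$, each parameter value imposes $\sum_{j\in J}p_j\ge d+|J|$ independent linear constraints on $\{A_j\}$. The solutions $(v,\{t_j\},\{A_j\})$ thus form a smooth manifold of dimension smaller than that of the space of all $\{A_j\}$. Its projection to that space has measure zero. There are finitely many $J$, so for almost every $\{A_j\}$, each false line explains mass at most $d-1$.

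Now suppose at most $m$ lines explain all points while omitting $r\ge1$ true lines. At most $r$ of them are false, and these must explain the omitted clusters, whose mass is at least $rd$. This exceeds $r(d-1)$, a contradiction. So the lines are the true ones, each point is assigned to its own line, and (I1) follows. ∎

The example of Proposition 2 has mass $d-1$ in each cluster and is stable under perturbation. Hence the threshold $d$ cannot be lowered in general.

## 6 Conclusions

The main theorem of WDX does not hold at its printed strength. Its hypotheses do not determine the lines, and even when the lines are determined, a false pairing of points can trap the cost. The corrected theorem follows from identity (3). Global minimizers are all correct precisely for identifiable data, and one spare component suffices to expose every local minimizer that is not global.

## References

Haeffele, B.D. and Vidal, R. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

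Pimentel-Alarcón, D.L. and Nowak, R.D. The information-theoretic requirements of subspace clustering with missing data. *International Conference on Machine Learning*, PMLR 48:802–810, 2016.

Venturi, L., Bandeira, A.S., and Bruna, J. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

Wipf, D., Dong, Y., and Xin, B. Subspace clustering with a twist. *Conference on Uncertainty in Artificial Intelligence*, 2016.

Xin, B. and Wipf, D. Exploring algorithmic limits of matrix rank minimization under affine constraints. arXiv:1406.2504, 2014.
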